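# THE PRIVATE DIRECT-SUM EXPONENT IS ONE THIRD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many examples does it take to learn $r$ classification tasks at once under differential privacy? When an example is one input with $r$ labels, privacy composition gives a cost of order $\sqrt r$. Bun, Nissim, and Stemmer proved that thresholds require order $r^{1/3}$, up to logarithms, and left the true exponent between $1/3$ and $1/2$.

We show that it is $1/3$. For every finite class $\mathcal H$ on a finite domain $\mathcal X$, any $r$ realizable tasks can be learned privately and properly from

$$r^{1/3}\cdot\operatorname{polylog}\bigl(|\mathcal X|,|\mathcal H|,r,1/\delta\bigr)$$

examples. The bound follows from a law for individual classes. Let $\ell$ be the least number of steps of size about $1/n$ that can join two distant concepts. Then $n$ examples support about $n\ell^2$ tasks, and this is optimal for learners that tolerate label noise of order $(\log r)/n$.

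In a class of finite Littlestone dimension, sufficiently small steps never join distant concepts. Hence every privately learnable binary class can be learned for arbitrarily many tasks, with a sample size independent of $r$. These savings depend on shared inputs. For Cartesian products, the exponent $1/2$ is optimal.

## 1 INTRODUCTION

A direct-sum theorem says that solving many problems together is no cheaper than solving them one by one. Hanneke et al. (2024) asked when learning obeys such a theorem and when it has economies of scale. For list size, Dewasurendra (2026) showed that there are none: the least list size of a Cartesian product is the product of the least list sizes of its factors.

We study a resource for which joint learning does pay. Suppose that each person contributes an input $x$ and labels $h_1(x),\dots,h_r(x)$, and that every $h_j$ must be learned to error $\alpha$. Without privacy, uniform convergence lets one sample serve all tasks. With differential privacy, every published hypothesis spends part of each person's privacy budget. Running a private learner on each task and applying advanced composition multiplies the sample size by about $\sqrt r$ (Dwork et al., 2010).

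Bun et al. (2016) introduced this problem as the direct-sum problem for private learning. They showed that $\sqrt r$ is necessary for agnostic learning. For realizable learning, they proved a lower bound of $\widetilde\Omega(r^{1/3})$ for thresholds. Their upper bounds, both for thresholds and for general classes, grow as $\sqrt r$. To our knowledge, this gap has remained open even for thresholds.

We prove that their lower bound has the correct exponent. Let $N_r(\mathcal H)$ be the private sample complexity of $r$ realizable tasks. At fixed accuracy, confidence, and $\varepsilon$, our main theorem gives

$$N_r(\mathcal H)\le r^{1/3}\cdot\operatorname{polylog}\bigl(|\mathcal X|,|\mathcal H|,r,1/\delta\bigr). \tag{1}$$

Thus $n$ records can be reused for nearly $n^3$ tasks, where composition allows only $n^2$. No geometric or algebraic structure is assumed.

The exponent comes from two savings. First, hypotheses that fit the same realizable sample are within distance about $1/n$ of each other. Randomly blurring the chosen hypothesis therefore reduces the privacy loss of one task to about $1/n$. Second, a task depends on only a few records, so an average record matters to about $r/n$ tasks. Its squared privacy losses add up to

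$$\frac rn\cdot\frac1{n^2}. \tag{2}$$

Two obstacles separate this calculation from a proof. Privacy protects every record, and one record may matter to all tasks. Also, the distance used for blurring is itself private. We handle the first obstacle with rare random *audits*, which publish an unblurred hypothesis and retire the records that it misclassifies. We handle the second with a public maximum-entropy distribution that is pruned as records retire. One inequality then charges a record's entire privacy loss to its retirement or to the end of the run.

**Contributions.**

1. We prove (1) for every finite class, which determines the direct-sum exponent of realizable private learning.
2. We identify a chain length that governs how many tasks a given class supports, with a matching lower bound under vanishing label noise.
3. We show that every privately learnable binary class has sample complexity bounded independently of the number of tasks.
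4. We show that composition is optimal for Cartesian products, where each task has its own input.

## 2 Setting

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. To avoid measurability issues, $\mathcal X$, $\mathcal Y$, and $\mathcal H$ are countable. A *record* is a tuple $(x,y_1,\dots,y_r)\in\mathcal X\times\mathcal Y^r$. An algorithm $M$ on $n$ records is $(\varepsilon,\delta)$-*private* if

$$\mathbb P\{M(S)\in E\}\le e^{\varepsilon}\,\mathbb P\{M(S')\in E\}+\delta$$

for every event $E$ and all inputs $S,S'$ that differ in one record. These inputs need not be realizable. Throughout, $0<\varepsilon\le1$ and $0<\alpha,\beta,\delta\le1/4$. The letters $c,C$ denote positive universal constants.

For a distribution over records, write $\operatorname{err}_j(h)=\mathbb P\{h(x)\ne y_j\}$. The distribution is $\kappa$-*realizable* if, for each $j$, some $h\in\mathcal H$ has $\operatorname{err}_j(h)\le\kappa$. A *learner* receives $n$ independent records from any $0$-realizable distribution. With probability at least $1-\beta$, it returns $\hat h_1,\dots,\hat h_r$ with

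$$\operatorname{err}_j(\hat h_j)\le\alpha\qquad\text{for every }j.$$

This is the model of Bun et al. (2016). The error is measured for each task separately. Let $N_r(\mathcal H)$ be the least $n$ for which an $(\varepsilon,\delta)$-private learner exists.

A learner is *proper* if its outputs lie in $\mathcal H$. It is *robust* if the same guarantee holds for all $\kappa$-realizable distributions with $\kappa=2\ln(8r)/n$.

For a distribution $D$ on $\mathcal X$, set $d_D(h,h')=D\{x:h(x)\ne h'(x)\}$. A $(\gamma,\alpha)$-*chain* of length $\ell$ consists of a distribution $D$ and concepts $h_0,\dots,h_\ell\in\mathcal H$ such that

$$d_D(h_{t-1},h_t)\le\gamma\quad(1\le t\le\ell),\qquad d_D(h_0,h_\ell)>\alpha.$$

Let $\ell_{\mathcal H}(\gamma,\alpha)$ be the least length of such a chain, or $\infty$ if there is none. The triangle inequality gives

$$\ell_{\mathcal H}(\gamma,\alpha)>\alpha/\gamma. \tag{3}$$

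## 3 The Cube-Root Law

For finite $\mathcal X$ and $\mathcal H$, define

$$b=\ln\frac{100\,r\,|\mathcal X|\,|\mathcal H|^2}{\beta\delta},\qquad w=\frac{\varepsilon}{160\ln(8/\delta)},\qquad \tau=\frac bw,\qquad \eta=\frac{\alpha}{10}.$$

**Theorem 1 (Direct-sum exponent).** *For every finite class $\mathcal H$ on a finite domain and every $r$,*

$$N_r(\mathcal H)\le C\,\frac{\ln(1/\delta)}{\varepsilon}\left(\frac{b^{7/3}\,r^{1/3}}{\alpha^{5/3}}+\frac{b^2}{\alpha^3}\right). \tag{4}$$

*The learner is proper and robust. Conversely, if $r\ge2$ and $\delta\le1/r$, then thresholds on $\{1,\dots,r\}$ satisfy $N_r\ge c\,(r/\ln r)^{1/3}$.*

The converse is due to Bun et al. (2016), and the new part is (4). Tasks from different classes are covered by taking their union, which adds only $O(\ln r)$ to $b$.

**Theorem 2 (Tasks supported by a class).** *Let $\mathcal X$ and $\mathcal H$ be finite.*

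*(a) Suppose that $n\ge\tau b/\eta^3$, and set $\gamma=16\tau b/(\eta n)$. If*

$$r\le\frac{\eta\,n\,\ell_{\mathcal H}(\gamma,\eta)^2}{384\,b^2\,\tau}, \tag{5}$$

*then there is an $(\varepsilon,\delta)$-private proper robust learner on $n$ records.*

*(b) Suppose that $n\ge6/\alpha$, $\delta\le10^{-4}/n$, and $\ell=\ell_{\mathcal H}(1/n,3\alpha)<\infty$. If*

$$r\ge C\,n\,\ell^2\ln^2(2\ell)\ln(2n),$$

*then there is no $(\varepsilon,\delta)$-private robust learner on $n$ records, proper or improper.*

At fixed accuracy and privacy, both parts place the threshold at $r\approx n\ell^2$. They differ by logarithmic factors in $r$ and in the step size, and by a constant factor in the distance between the endpoints. By (3), the worst case is $\ell\approx n$, which gives $r\approx n^3$. We prove part (a) next. Appendix A proves the lower bounds.

## 4 Proof of the cube-root law

We first construct the public distribution, then prove the composition inequality, and then define and analyze the learner. Assume the hypotheses of Theorem 2(a). Since $\eta\le1/40$, the condition on $n$ implies

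$$\gamma\le1,\qquad 12\tau b\le\eta n,\qquad 2n\eta^2\ge b,\qquad n\ge\frac{8b^2}{\varepsilon\eta^3}.$$

### 4.1 A public distribution that can be pruned

Let $\mathcal A$ be the family of disagreement sets $\{x:h(x)\ne h'(x)\}$ with $h,h'\in\mathcal H$. Then $|\mathcal A|\le|\mathcal H|^2$. Let $\widehat D$ be the empirical distribution of the $n$ inputs. We begin with the coarse summary of Blum et al. (2013).

**Lemma 3 (Coarse summary).** *An $(\varepsilon/2,0)$-private algorithm outputs a distribution $\nu$ on $\mathcal X$ such that, with probability at least $1-e^{-b}$, we have $|\nu(A)-\widehat D(A)|\le2\eta$ for all $A\in\mathcal A$.*

*Proof.* Put $n_0=\lceil b/\eta^2\rceil$. For a sequence in $\mathcal X^{n_0}$ with empirical distribution $\nu$, let $v=\max_{A}|\nu(A)-\widehat D(A)|$. Select a sequence with probability proportional to $e^{-\varepsilon nv/4}$. Replacing a record changes $v$ by at most $1/n$, so the selection is $(\varepsilon/2,0)$-private.

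By Hoeffding's inequality, some sequence has $v\le\eta$, because $2|\mathcal H|^2e^{-2b}<1$. The probability of selecting one with $v>2\eta$ is therefore at most $|\mathcal X|^{n_0}e^{-\varepsilon n\eta/4}\le e^{-b}$. ∎

For $R\subseteq\mathcal X$, define the compact convex set

$$\mathcal K(R)=\bigl\{\text{distributions }\mu\text{ supported on }R:\ |\mu(A)-\nu(A)|\le3\eta\text{ for all }A\in\mathcal A\bigr\}.$$

When it is nonempty, let $\mu_R$ be its element of maximum Shannon entropy. Call $A\in\mathcal A$ *heavy* if $\mu_R(A)>\gamma$. A *cut* replaces $R$ by $R\setminus A$ for a heavy set $A$. Note that $\nu\in\mathcal K(\mathcal X)$.

**Lemma 4 (Few cuts).** *Starting from $R=\mathcal X$, every sequence of cuts has length at most $\min\{|\mathcal X|,\,b/\gamma\}$.*

*Proof.* Each cut removes a point of $R$, which gives the first bound.

Let $\mu$ and $\mu'$ be the maximizers before and after a cut that leaves $\mathcal K$ nonempty. Both lie in the earlier convex set. So the derivative of the entropy at $\mu$ in the direction of $\mu'$ is nonpositive. This forces $\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$ and $-\sum_x\mu'(x)\ln\mu(x)\le\operatorname{Ent}(\mu)$. Since $\mu'(A)=0$, Jensen's inequality gives

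$$\operatorname{Ent}(\mu)-\operatorname{Ent}(\mu')\ge\sum_x\mu'(x)\ln\frac{\mu'(x)}{\mu(x)}\ge-\ln\bigl(1-\mu(A)\bigr)>\gamma.$$

Entropy lies in $[0,\ln|\mathcal X|]$, and only the last cut can empty $\mathcal K$. The number of cuts is thus at most $1+\ln|\mathcal X|/\gamma\le b/\gamma$. ∎

### 4.2 A one-charge composition inequality

**Lemma 5 (One charge).** *Let $P$ and $Q$ be laws of a bounded-length sequence of outcomes from finite sets. Given each history, some of the next outcomes are designated terminal. After the first terminal outcome, the conditional laws under $P$ and $Q$ agree. Suppose that before it, given each history, the conditional laws satisfy*

$$Q(o)=(1+u(o))\,P(o),\qquad |u(o)|\le a,\qquad \mathbb E_Pu^2\le2a^2\,P(\mathrm{terminal}).$$

*If $t\ge1$ and $a\le1/(20t)$, then for every event $E$ and every $\varepsilon'>0$,*

$$P(E)\le e^{\varepsilon'}Q(E)+2e^{-t\varepsilon'},$$

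*and the same inequality holds with $P$ and $Q$ exchanged.*

*Proof.* Let $s\in\{-t,\,1+t\}$. Then $|s|\ge1$ and $|s|a\le1/10$. For $|u|\le a$, Taylor's theorem gives

$$0.8\le(1+u)^s\le1+su+2s^2u^2.$$

Fix a history with no terminal outcome, and let $q=P(\mathrm{terminal})$ for the next step. Since $\mathbb E_Pu=0$,

$$\mathbb E_P\bigl[(1+u)^s\,2^{-\mathbf 1\{\mathrm{terminal}\}}\bigr]\le1+4s^2a^2q-0.4\,q\le1.$$

Take the $s$-th power of the likelihood ratio of the history, and halve it once a terminal outcome has occurred. By the last display, this process is a supermartingale under $P$. Hence $\mathbb E_P(Q/P)^s\le2$ for the whole sequence.

The two values of $s$ give $\mathbb E_P(P/Q)^t\le2$ and $\mathbb E_Q(Q/P)^t\le2$. By Markov's inequality, $P\{P/Q>e^{\varepsilon'}\}$ and $Q\{Q/P>e^{\varepsilon'}\}$ are both at most $2e^{-t\varepsilon'}$. This proves the claim. ∎

The bound does not depend on the number of steps.

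### 4.3 The learner

Fix a finite number $\ell\le\ell_{\mathcal H}(\gamma,\eta)$ that satisfies (5) in place of $\ell_{\mathcal H}(\gamma,\eta)$. Set

$$\rho=\min\{1,\,16b^2/\ell^2\},\qquad\text{so that}\qquad \rho r\le\frac{\eta n}{24\tau}. \tag{6}$$

For a distribution $\mu$, join two concepts when their $d_\mu$-distance is at most $\gamma$. Let $\operatorname{dist}_\mu$ be the resulting graph distance, which may be infinite. The *blur* of $h$ is the distribution on $\mathcal H$ given by

$$B_\mu(f\mid h)\propto\exp\Bigl(-b\,\min\bigl\{1,\ \operatorname{dist}_\mu(h,f)/\ell\bigr\}\Bigr).$$

It has two properties:

$$d_\mu(h,h')\le\gamma\ \Longrightarrow\ B_\mu(f\mid h)\le e^{2b/\ell}\,B_\mu(f\mid h')\quad\text{for all }f, \tag{7}$$

$$B_\mu\bigl(\{f:d_\mu(h,f)>\eta\}\mid h\bigr)\le|\mathcal H|\,e^{-b}. \tag{8}$$

For (7), moving $h$ along an edge changes every exponent by at most $b/\ell$. For (8), a path from $h$ to such an $f$ is a $(\gamma,\eta)$-chain, so it has length at least $\ell$. Thus $f$ has weight $e^{-b}$, while $h$ has weight one.

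To *draw* from a set of scored options means to select one with probability proportional to $e^{-w\cdot\mathrm{score}}$. If an option's score exceeds another's by at least $\tau$, it is drawn with probability at most $e^{-b}$.

The learner publishes $\nu$ from Lemma 3, sets $R=\mathcal X$, and declares all records *active*. It then performs the following steps for $j=1,\dots,r$.

1. **Prune.** Give each heavy set $A$ a score equal to the number of active records with input in $A$. Add an option PASS with score $7\tau$. Draw an option and publish it.
   - On PASS, go to step 2.
   - On a set $A$, cut $A$ from $R$ and retire the records with input in $A$. Halt if $\mathcal K(R)$ is empty, and otherwise repeat step 1.
2. **Fit.** Give each $h\in\mathcal H$ a score equal to the number of active records with $h(x)\ne y_j$. Add an option STOP with score $2\tau$. Draw an option. On STOP, publish it and halt. Otherwise keep the drawn concept $h$ secret.
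3. **Release.** Toss a public coin.
   - With probability $\rho$, *audit*: publish $\hat h_j=h$ and retire the records with $h(x)\ne y_j$.
   - Otherwise, *blur*: publish $\hat h_j\sim B_{\mu_R}(\cdot\mid h)$.

After a halt, all remaining outputs equal a fixed concept. By Lemma 4, a run makes at most $r+|\mathcal X|$ pruning draws and $r$ fitting draws. The published transcript determines $R$ and $\mu_R$. Whether a record is active depends only on that record and the transcript.

### 4.4 Privacy

Fix $\nu$, an arbitrary collection $S$ of $n-1$ records, and one more record $z=(x,y_1,\dots,y_r)$. Let $P$ and $Q$ be the laws of the transcript when steps 1–3 run, with the same parameters, on $S$ and on $S$ together with $z$. Given a history, the same members of $S$ are active in both runs. The $S$-*score* of an option is its score computed from those members alone.

**Removing unlikely options.** In step 2, forbid every concept with $S$-score above $3\tau$. In step 1, forbid PASS whenever some heavy set has $S$-score at most $6\tau$. Let $P'$ and $Q'$ be the transcript laws when each draw is restricted to the options that are not forbidden.

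In either original run, a given draw selects a forbidden option with probability at most $\max\{|\mathcal H|,e^w\}e^{-b}\le2|\mathcal H|e^{-b}$. Coupling the draws one at a time gives

$$\operatorname{TV}(P,P'),\ \operatorname{TV}(Q,Q')\le(2r+|\mathcal X|)\cdot2|\mathcal H|e^{-b}\le\delta/60. \tag{9}$$

In the restricted runs, any two concepts allowed in step 2 disagree on at most $6\tau$ active members of $S$. The preceding PASS was allowed, so their disagreement set is not heavy. Therefore

$$d_{\mu_R}(h,h')\le\gamma\qquad\text{for all allowed }h,h'. \tag{10}$$

**The likelihood ratio of a step.** We apply Lemma 5 to $P'$ and $Q'$. Each pruning draw is one step. Steps 2 and 3 together are one step, whose outcome is the information they publish. Call an outcome terminal if it is STOP or if it would retire $z$. After such an outcome, the conditional laws agree.

Fix a history with no terminal outcome. Say that a drawn option *hits* $z$ if it is a set containing $x$ or a concept with $h(x)\ne y_j$. Adding $z$ multiplies the weights of exactly these options by $1-\theta$, where $\theta=1-e^{-w}$.

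Under $P'$, let $p$ be the probability of a hit, and let $p(o)$ be its conditional probability given the published outcome $o$. The law of $o$ given the drawn option is the same in both runs. Hence

$$\frac{Q'(o)}{P'(o)}=\frac{1-\theta p(o)}{1-\theta p}=1+u(o),\qquad u(o)=\frac{\theta\,(p-p(o))}{1-\theta p}.$$

Put $a=2w\ge e^w-1=\theta/(1-\theta)$. Then $|u|\le a$ and $\mathbb E_{P'}u^2\le a^2\operatorname{Var}_{P'}p(o)$. It remains to show that

$$\operatorname{Var}_{P'}p(o)\le2\,P'(\mathrm{terminal}). \tag{11}$$

**Pruning steps.** The drawn option is published, and a hit is terminal. So $\operatorname{Var}p(o)=p(1-p)\le P'(\mathrm{terminal})$.

**Fit-and-release steps.** Let $q$ be the probability of STOP. Then $P'(\mathrm{terminal})=q+\rho p$. If $q=1$, the variance is zero. Otherwise set $\bar p=p/(1-q)$. We bound the variance by $\mathbb E(p(o)-\bar p)^2$ and consider the three kinds of outcome.

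- STOP contributes $q\bar p^2\le q$.
- An audit reveals whether there was a hit. It contributes $(1-q)\rho\,\bar p(1-\bar p)\le\rho p$.
- A blur occurs only if $\rho<1$. Then $\ell>4b$, so $e^{2b/\ell}-1\le4b/\ell=\sqrt\rho$. By (7), (10), and Bayes' rule,
$$e^{-2b/\ell}\,\bar p\le p(o)\le e^{2b/\ell}\,\bar p.$$
Blurs therefore contribute at most $(1-q)\bar p^2\rho\le\rho p$.

The total is at most $q+2\rho p$, which proves (11).

**Conclusion.** Take $t=4\ln(8/\delta)/\varepsilon$, so that $a=1/(20t)$, and take $\varepsilon'=\varepsilon/4$. Lemma 5 shows that $P'$ and $Q'$ are $(\varepsilon/4,\delta/4)$-indistinguishable in both directions. By (9), $P$ and $Q$ are $(\varepsilon/4,\delta/3)$-indistinguishable.

Replacing a record is a removal followed by an addition. Since $(1+e^{1/4})/3<1$, steps 1–3 are $(\varepsilon/2,\delta)$-private for every $\nu$. Composing with Lemma 3 gives $(\varepsilon,\delta)$-privacy.

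### 4.5 Accuracy and sample size

*Proof of Theorem 2(a).* Only accuracy remains. Let the distribution be $\kappa$-realizable with $\kappa=2\ln(8r)/n$, and choose $h_j^*\in\mathcal H$ with $\operatorname{err}_j(h_j^*)\le\kappa$. Toss the $r$ audit coins in advance. A binomial variable $Z$ satisfies $\mathbb P\{Z>2\mathbb EZ+b\}\le e^{-b}$, and $2\kappa n+b\le5b\le\tau$. We exclude the following events.

| Event | Probability at most |
|---|---|
| The summary in Lemma 3 is inaccurate | $e^{-b}$ |
| Some $h_j^*$ errs on more than $\tau$ records in task $j$ | $re^{-b}$ |
| STOP is drawn although some concept has score at most $\tau$ | $re^{-b}$ |
| A drawn concept has score above $3\tau$ | $r\lvert\mathcal H\rvert e^{-b}$ |
| A drawn set has score above $8\tau$ | $(r+\lvert\mathcal X\rvert)\lvert\mathcal H\rvert^2e^{-b}$ |
| There are more than $2\rho r+b$ audits | $e^{-b}$ |
| A blur moves $h$ by more than $\eta$ in $d_{\mu_R}$, see (8) | $r\lvert\mathcal H\rvert e^{-b}$ |
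| Some $\operatorname{err}_j(h)$ differs from its empirical value by more than $\eta$ | $2r\lvert\mathcal H\rvert e^{-b}$ |

Their total probability is at most $10r|\mathcal X||\mathcal H|^2e^{-b}\le\beta$. Suppose that none occurs. By Lemma 4 and (6), the number of retired records never exceeds

$$8\tau\cdot\frac b\gamma+3\tau(2\rho r+b)\le\frac{\eta n}2+\frac{\eta n}4+\frac{\eta n}4=\eta n.$$

The empirical distribution of the active inputs is supported on $R$ and is within total variation $\eta$ of $\widehat D$. It therefore lies in $\mathcal K(R)$. So the learner never halts early.

In task $j$, the drawn concept $h$ errs on at most $3\tau$ active records and at most $\eta n$ retired ones. Its empirical error is thus at most $2\eta$. Both kinds of release satisfy $d_{\mu_R}(h,\hat h_j)\le\eta$. Since $\mu_R$ and $\widehat D$ differ by at most $5\eta$ on $\mathcal A$, we get $d_{\widehat D}(h,\hat h_j)\le6\eta$. Hence $\hat h_j$ has empirical error at most $8\eta$, and $\operatorname{err}_j(\hat h_j)\le9\eta\le\alpha$. ∎

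*Proof of (4).* By (3), $\ell_{\mathcal H}(\gamma,\eta)>\eta^2n/(16\tau b)$. So (5) holds whenever

$$n\ge47\,\tau\,b^{4/3}\,r^{1/3}\,\eta^{-5/3}.$$

Adding the requirement $n\ge\tau b/\eta^3$ gives (4). ∎

## 5 Arbitrarily many tasks

Condition (5) places no limit on $r$ when there are no chains. For binary classes, the Littlestone dimension guarantees this at a scale that does not depend on the domain. Recall that this dimension is the largest depth of a complete binary tree of inputs in which every root-to-leaf labeling is realized by a concept.

**Theorem 6 (One task versus all tasks).** *Let $\mathcal H$ be a possibly infinite binary class of Littlestone dimension $d<\infty$. Then*

$$\sup_rN_r(\mathcal H)\le C_d\cdot\operatorname{poly}\left(\frac1\alpha,\frac1\varepsilon,\log\frac1{\beta\delta}\right),$$

*where $C_d$ depends only on $d$. The learner is proper.*

Finite Littlestone dimension is already necessary for privately learning one task (Alon et al., 2022). So a binary class that is privately learnable at all can be learned for any number of tasks from a fixed sample size. Bun et al. (2016) proved bounds independent of $r$ for point functions, and for parities under the uniform distribution.

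The proof, in Appendix B, shows that there is no $(\alpha2^{-200d},\alpha)$-chain. The class then splits into well-separated clusters of diameter at most $\alpha$. Once these are public, one stability test releases the clusters of all $r$ targets.

The constant $C_d$ must be at least exponential in $d$. Thresholds on $2^d$ points have Littlestone dimension $d$. By Lemma 9 in Appendix A, they require more than $2^d$ records when $r$ is large and $\delta\le10^{-4}2^{-d}$.

## 6 What does not amortize

In the Cartesian product $\mathcal G^r$, each task has its own input. A record is $(x_1,\dots,x_r,g_1(x_1),\dots,g_r(x_r))$, and the joint law of the inputs is arbitrary. The learner returns one hypothesis on each factor domain. Each must have error at most $\alpha$.

**Proposition 7 (Separate inputs).** *Suppose that $\mathcal G$ contains two concepts that agree at one point and differ at another. If $r\ge2$ and $\delta\le1/r$, every $(\varepsilon,\delta)$-private learner for $\mathcal G^r$ needs at least $c\sqrt r/\ln r$ records.*

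For finite $\mathcal G$, learning the factors separately attains $\widetilde O(\sqrt r)$. Thus privacy, like list size, obeys a direct-sum theorem for Cartesian products. Appendix A gives the proof.

The proposition also shows that proper learners cannot avoid a dependence on $\log|\mathcal X|$ in (4). Let $g_\sigma(0)=*$ and $g_\sigma(1)=\sigma$ for $\sigma\in\{0,1\}$. The $2r$ functions $x\mapsto g_\sigma(x_j)$ form one class on $\{0,1\}^r$. If a proper learner outputs $x\mapsto g_\sigma(x_{j'})$ for task $j$, then using $g_\sigma$ on the $j$-th factor is at least as accurate. This class has logarithmic size $\ln(2r)$, yet proper learning needs $\widetilde\Omega(\sqrt r)$ records.

## 7 Related work and discussion

**Direct sums.** The closest work is Bun et al. (2016), who defined the model and proved the threshold lower bound using the codes of Boneh & Shaw (1998). Theorem 2(b) extends their argument from thresholds to arbitrary chains. Proposition 7 is a short reduction from the fingerprinting bounds of Tardos (2008) and Bun et al. (2018). Without privacy, Hanneke et al. (2024), Dewasurendra (2026), and More et al. (2026) study Cartesian products under a loss that requires the whole label tuple to be correct. Li (2026) treats one concept applied to many inputs, whereas we apply many concepts to one input.

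**Private learning.** Kasiviswanathan et al. (2011) learn one finite-class task with the exponential mechanism of McSherry & Talwar (2007), which also underlies all our draws. Recent bounds include the nearly linear Littlestone bound of Moran & Yan (2026) and the lower bounds of Dharangutte & Sanyal (2026). These concern one label per record. Theorem 6 uses the sanitizer of Ghazi et al. (2021), which builds on Bousquet et al. (2020), and the stability test of Dwork & Lei (2009). Its clustering step is in the spirit of stable regularity (Malliaris & Shelah, 2014).

**Privacy accounting.** Charging a record only until it is removed goes back to the private set-cover analysis of Gupta et al. (2010). Related ideas appear in Kaplan et al. (2021), Sadigurschi & Stemmer (2021), and Cohen & Lyu (2023). Lemma 5 belongs to this line. The additional step here is (11), where rare audits pay for the many blurred rele, which retire nobody. Lemma 4 uses the Pythagorean inequality of Csiszár (1975) in the manner of private multiplicative weights (Hardt & Rothblum, 2010).

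**Limitations.** The learners are not computationally efficient, and the powers of $b$ and $1/\alpha$ are not optimized. The class-by-class lower bound assumes robustness. Some classes might support more tasks under exact realizability, although the threshold lower bound in Theorem 1 needs no such assumption. We do not determine the growth of $C_d$.

## 8 Conclusion

Realizable private learning has a polynomial economy of scale. On shared inputs, the worst-case cost of $r$ tasks is $r^{1/3}$ up to logarithms, and for a fixed Littlestone class it eventually stops growing. Both facts are governed by chains of nearby concepts. A short chain lets an attacker trace individual records. When all chains are long, the learner can blur its hypotheses and seldom needs to audit.

## Reproducibility statement

Section 4 contains the complete proof of the main upper bound. Appendices A and B prove the remaining results and state the external theorems they use. No claim rests on computation.

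## References

Noga Alon, Mark Bun, Roi Livni, Maryanthe Malliaris, and Shay Moran. Private and online learnability are equivalent. *Journal of the ACM*, 69(4), 2022.

Shai Ben-David, Dávid Pál, and Shai Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

Avrim Blum, Katrina Ligett, and Aaron Roth. A learning theory approach to noninteractive database privacy. *Journal of the ACM*, 60(2), 2013.

Dan Boneh and James Shaw. Collusion-secure fingerprinting for digital data. *IEEE Transactions on Information Theory*, 44(5), 1998.

Olivier Bousquet, Roi Livni, and Shay Moran. Synthetic data generators: Sequential and private. In *NeurIPS*, 2020.

Mark Bun, Kobbi Nissim, and Uri Stemmer. Simultaneous private learning of multiple concepts. In *ITCS*, 2016. Journal version in *JMLR*, 20, 2019.

Mark Bun, Jonathan Ullman, and Salil Vadhan. Fingerprinting codes and the price of approximate differential privacy. *SIAM Journal on Computing*, 47(5), 2018.

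Edith Cohen and Xin Lyu. The target-charging technique for privacy analysis across interactive computations. In *NeurIPS*, 2023.

Imre Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1), 1975.

Pahan Dewasurendra. The list spectrum of product classes. Manuscript, 2026.

Prathamesh Dharangutte and Amartya Sanyal. New lower bounds for private PAC learning. *arXiv:2610.41980*, 2026.

Cynthia Dwork and Jing Lei. Differential privacy and robust statistics. In *STOC*, 2009.

Cynthia Dwork, Guy Rothblum, and Salil Vadhan. Boosting and differential privacy. In *FOCS*, 2010.

Badih Ghazi, Noah Golowich, Ravi Kumar, and Pasin Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In *STOC*, 2021.

Anupam Gupta, Katrina Ligett, Frank McSherry, Aaron Roth, and Kunal Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

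Steve Hanneke, Shay Moran, and Tom Waknine. Open problem: Direct sums in learning theory. In *COLT*, 2024.

Moritz Hardt and Guy Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Haim Kaplan, Yishay Mansour, and Uri Stemmer. The sparse vector technique, revisited. In *COLT*, 2021.

Shiva Kasiviswanathan, Homin Lee, Kobbi Nissim, Sofya Raskhodnikova, and Adam Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

Zhiyuan Li. The optimal sample complexity of learning autoregressive chain-of-thought. *arXiv:2607.07423*, 2026.

Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

Maryanthe Malliaris and Saharon Shelah. Regularity lemmas for stable graphs. *Transactions of the AMS*, 366(3), 2014.

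Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

Shay Moran and Chao Yan. Nearly linear private learning of Littlestone classes. *arXiv:2610.23160*, 2026.

Mihir More, Aritra Das, and Debayan Gupta. A rate separation for agnostic direct sums. *arXiv:2608.06951*, 2026.

Menachem Sadigurschi and Uri Stemmer. On the sample complexity of privately learning axis-aligned rectangles. In *NeurIPS*, 2021.

Gábor Tardos. Optimal probabilistic fingerprint codes. *Journal of the ACM*, 55(2), 2008.

## A Lower bounds

### A.1 Tracing a resampled table

**Lemma 8.** *Let a random table of $n$ records be given together with arbitrary side information. Let $E_1,\dots,E_n$ be events determined by the table, the side information, and an algorithm's output. Suppose that $\mathbb P(E_i)\le\xi$ for every algorithm that sees only the rows other than $i$. If a $(1,\delta)$-private algorithm runs on $n$ independent uniform draws from the rows, then*

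$$\mathbb P\Bigl(\bigcup_iE_i\Bigr)\le600\,n\,(\xi+\delta).$$

*Proof.* Condition on the drawn indices, and let $g$ be the multiplicity of $i$. Replacing these $g$ records by a fixed record gives an algorithm that does not see row $i$. Apply privacy $g$ times for each value of the table and the side information, and then average. The probability of $E_i$ is at most

$$e^g(\xi+g\delta)\le e^{2g}(\xi+\delta).$$

Finally, $\mathbb Ee^{2g}\le\exp(e^2-1)<600$. Sum over $i$. ∎

For $\xi,\delta\le10^{-4}/n$, the bound is at most $0.12$.

### A.2 Paths of label vectors

**Lemma 9.** *Fix inputs $x_1,\dots,x_n$ and vectors $v_0,\dots,v_L\in\mathcal Y^n$. Assume that:*

- *consecutive vectors differ in at most one coordinate;*
- *$v_0$ and $v_L$ differ in more than $2\alpha n$ coordinates;*
- *each $v_t$ differs from the labels of some concept in at most $\kappa n$ coordinates.*

*If $\delta\le10^{-4}/n$ and $r\ge(L+1)\lceil2nL\ln(10^4n)\rceil$, then no $(\varepsilon,\delta)$-private learner on $n$ records succeeds on all $\kappa$-realizable distributions.*

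*Proof.* Pass to a shortest subsequence that has the same endpoints and satisfies the first assumption. Now each step changes exactly one coordinate, and consecutive steps change different coordinates.

Let $m=\lfloor r/(L+1)\rfloor$. Divide the first $m(L+1)$ tasks uniformly at random into groups $0,\dots,L$ of size $m$. Give the tasks in group $t$ the label column $v_t$. Give any remaining tasks the column $v_0$ and ignore them. The uniform distribution on the rows of this table is $\kappa$-realizable.

*Mark* a task if its output disagrees with $v_L$ on at most $\alpha n$ rows. Let $\phi_t$ be the marked fraction of group $t$. When the learner succeeds, $\phi_0=0$ and $\phi_L=1$. Let $T_i$ be the set of steps that change coordinate $i$, and put

$$\Delta_i=\sum_{t\in T_i}(\phi_t-\phi_{t-1}).$$

Let $E_i$ be the event that $T_i\ne\emptyset$ and $\Delta_i\ge\sqrt{|T_i|/(nL)}$. By Cauchy–Schwarz, these thresholds sum to at most one. On success $\sum_i\Delta_i=1$, so some $E_i$ occurs.

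Now consider an algorithm that does not see row $i$. The pairs of groups $\{t-1,t\}$ with $t\in T_i$ are disjoint. Condition on the union of each pair and on all other groups. This determines the visible rows. After also conditioning on the output, the splits of the pairs remain independent and uniform.

Within a pair, $\phi_t-\phi_{t-1}$ is twice the deviation of $\phi_t$ from its mean. Hoeffding's (1963) bound for sampling without replacement gives

$$\mathbb E\,e^{\lambda(\phi_t-\phi_{t-1})}\le e^{\lambda^2/(2m)}.$$

Multiplying over $T_i$ and optimizing $\lambda$ yields $\mathbb P(E_i)\le e^{-m/(2nL)}\le10^{-4}/n$. By Lemma 8, a private learner succeeds with probability at most $0.12<1-\beta$. ∎

*Proof of the converse in Theorem 1.* Take $x_i=i$ and $v_t(i)=\mathbf 1\{i\le t\}$ for $0\le t\le n$. Here $L=n$ and $\kappa=0$. If $n\le c(r/\ln r)^{1/3}$ for a small enough $c$, then $\delta\le1/r\le10^{-4}/n$ and Lemma 9 applies. ∎

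*Proof of Theorem 2(b).* Take a $(1/n,3\alpha)$-chain of length $\ell$, and draw $x_1,\dots,x_n$ from its distribution. Put $g=\lceil\log_2(4\ell)\rceil$.

A given step changes more than $g$ sample labels with probability at most $1/(g+1)!\le1/(4\ell)$. By Chebyshev's inequality, the endpoints differ on at most $2\alpha n$ sample points with probability at most $3/(\alpha n)\le1/2$. Fix a sample for which none of these events occurs.

Carry out each step one coordinate at a time. This gives a path of length $L\le g\ell$ whose vectors are within $g$ coordinates of concepts. Since $\ell\le r$, we have $g\le2\ln(8r)$. Apply Lemma 9. ∎

### A.3 Cartesian products

We use the theorem of Tardos (2008), in the formulation of Bun et al. (2018). For $n\ge4$ and $0<\xi<1$, there is a random matrix $W\in\{0,1\}^{n\times q}$ with $q=O(n^2\ln(n/\xi))$, together with a correlated tracing rule. The rule maps a word in $\{0,1\}^q$ to an accused row or to nobody, and it has two properties.

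- For any algorithm that sees $W$, the probability that its word agrees with every constant column and nobody is accused is at most $\xi$.
- For any algorithm that sees only the rows other than $i$, the probability that $i$ is accused is at most $\xi$.

*Proof of Proposition 7.* Let $g_0,g_1\in\mathcal G$ agree at $a_0$ and differ at $a_1$. Suppose that a private learner uses $n\le c\sqrt r/\ln r$ records. We may assume $n\ge4$, since extra records can be ignored.

Take $\xi=10^{-4}/n$ and $s=\lceil\log_2(8q)\rceil$. For small $c$, we have $qs\le r$ and $\delta\le\xi$. Assign $s$ tasks to each column $k$ of $W$, with independent uniform targets in $\{g_0,g_1\}$. In these tasks, row $i$ has input $a_{W_{ik}}$. Give the remaining tasks fixed inputs and targets.

Run the learner on uniform draws from the rows. Set bit $k$ of a word to one exactly when all $s$ hypotheses for column $k$ agree with their targets at $a_1$.

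When the learner succeeds, every all-one column gets bit one. For an all-zero column, the table is independent of its $s$ targets, so its bit is one with probability at most $2^{-s}\le1/(8q)$. The word therefore agrees with every constant column with probability at least $5/8$. Hence some row is accused with probability at least $5/8-\xi$. Lemma 8 bounds this probability by $0.12$, a contradiction. ∎

## B Proof of the bound for Littlestone classes

The case $d=0$ is trivial, so let $d\ge1$. Some deterministic online algorithm makes at most $d$ mistakes on every sequence labeled by a concept (Littlestone, 1988). Following Ben-David et al. (2009), we encode labels by the rounds in which this algorithm errs.

### B.1 Small steps cannot travel far

**Lemma 10.** *If $\gamma\le\alpha2^{-200d}$, then $\ell_{\mathcal H}(\gamma,\alpha)=\infty$.*

*Proof.* Suppose that a $(\gamma,\alpha)$-chain exists under $D$. Put $T=50d$ and $\alpha_t=\alpha16^{-t}$, so that $\gamma\le\alpha_T$.

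We assign subchains to the nodes of a binary tree of depth $T$. The endpoints of a subchain at depth $t$ will be at distance at least $\alpha_t$. The root receives the whole chain. Suppose that a node at depth $t<T$ has endpoints $f$ and $g$.

- Its left child starts at $f$ and stops on first reaching distance at least $\alpha_{t+1}$ from $f$.
- Its right child starts at $g$, runs in the opposite direction, and stops on first reaching distance at least $\alpha_{t+1}$ from $g$.

Every concept of the left child is within $\alpha_{t+1}+\gamma\le\alpha_t/8$ of $f$. The same holds for the right child and $g$.

Choose one concept from the subchain of each leaf. At each internal node, draw an input $x$ from $D$ conditioned on $f(x)\ne g(x)$. Label its left edge $f(x)$ and its right edge $g(x)$. The conditioning event has mass at least $\alpha_t$. So a leaf's concept disagrees with a given edge on its branch with probability at most $1/8$.

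By averaging and Markov's inequality, we can fix the inputs so that at least half of the leaves have at most $T/4$ disagreements. Each such leaf is determined by two subsets of $\{1,\dots,T\}$:

- the rounds in which the online algorithm errs on the leaf's concept along its branch;
- the rounds in which that concept disagrees with the edge label.

Indeed, starting at the root, the first set recovers the concept's label in each round, and the second then recovers the edge. Writing $H_2$ for binary entropy, we obtain

$$2^{T-1}\le\binom{T}{\le d}\binom{T}{\le T/4}\le2^{T(H_2(1/50)+H_2(1/4))}\le2^{0.96\,T}.$$

This is false for $T\ge50$. ∎

### B.2 Releasing all clusters at once

We use the sanitization theorem of Ghazi et al. (2021), combined with VC uniform convergence. For a family of sets of Littlestone dimension $d'<\infty$, there is an $(\varepsilon,\delta)$-private algorithm with the following guarantee. Given

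$$C_{d'}\operatorname{poly}\bigl(1/\zeta,\,1/\varepsilon,\,\log(1/(\beta\delta))\bigr)$$

independent draws from any distribution, it estimates the masses of all the sets within $\zeta$ with probability at least $1-\beta$. Their bound also involves the dual Littlestone dimension, which is bounded by a function of $d'$.

The disagreement sets of $\mathcal H$ have Littlestone dimension less than $50d$. Indeed, a branch of a shattered tree of depth $T=50d$ would be determined by the mistake rounds for two concepts, and $\binom{T}{\le d}^2<2^T$.

*Proof of Theorem 6.* Put $\gamma=\alpha2^{-200d}$, let $D$ be the input marginal, and split the sample into two parts.

From the inputs in the first part, privately estimate all distances $d_D(h,h')$ within $\gamma/4$, with failure probability $\beta/3$. Join two concepts when their estimated distance is at most $3\gamma/4$. Call the connected components *clusters*, and fix a representative of each.

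Suppose that the estimates are accurate. Joined concepts then have distance at most $\gamma$, so Lemma 10 shows that every cluster has diameter at most $\alpha$. Concepts in different clusters have distance greater than $\gamma/2$.

If there is only one cluster, output its representative for every task. Otherwise use the second part of the sample, of size $m$. Score a cluster for task $j$ by the least number of errors made on that task by one of its members. Call a cluster of least score the *winner*, breaking ties in a fixed way. Let $G$ be the minimum, over all tasks, of the gap between the two smallest scores. Output the representatives of all $r$ winners if

$$G+\operatorname{Lap}(2/\varepsilon)>2+\frac2\varepsilon\ln\frac1\delta,$$

and output a fixed tuple of concepts otherwise.

For privacy, replacing a record in the second part changes every score by at most one, and hence changes $G$ by at most two. If the two datasets have the same winners, the output is a function of an $(\varepsilon,0)$-private test. If some winner differs, then $G\le2$ on both datasets, and each passes the test with probability at most $\delta/2$. The second stage is thus $(\varepsilon,\delta)$-private for every clustering. The two stages use disjoint records, so the whole learner is $(\varepsilon,\delta)$-private.

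For accuracy, take

$$m=\left\lceil C\left(\frac{d+\ln(1/\beta)}{\gamma^2}+\frac{\ln(1/(\beta\delta))}{\varepsilon\gamma}\right)\right\rceil.$$

The disagreement sets have VC dimension less than $50d$. With probability at least $1-\beta/3$, all empirical distances are therefore within $\gamma/4$ of the true ones. In that case, for every task, the target's cluster has score zero and every other cluster has score at least $\gamma m/4$. The test then passes with probability at least $1-\beta/3$, and every output is within $\alpha$ of its target. Neither sample size depends on $r$. ∎
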